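# How Many Ekeland Points Does a Variable Ordering Structure Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soleimani and Tammer stated vector-valued versions of Ekeland's variational principle in which one point serves all sets of a variable ordering structure. We show that such a point need not exist, and we estimate how many points must replace it. The objective function takes values in $\mathbb R^n$ and is Lipschitz continuous modulo the direction $k^0$. The ordering sets are closed under addition and contain a common circular cone around $k^0$. Near a $\gamma\varepsilon k^0$-minimizer, with $0<\gamma<1$ fixed, there are $O(\varepsilon^{-(n-1)})$ points among which every ordering set has an Ekeland point. For $n\ge4$, a construction with convex cones shows that $c\,\varepsilon^{-(n-\sqrt{2n}-3/2)}$ points can be necessary. Thus the optimal exponent is $n-O(\sqrt n)$. For the corresponding statements on nondominated solutions and, for Gâteaux differentiable functions bounded from below, on necessary conditions, the exact order is $\varepsilon^{-(n-1)/2}$.

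**Keywords.** Vector optimization, Variable ordering structures, Ekeland's variational principle, Lower bounds.

**Mathematics subject classifications:** 90C29, 49J53, 52C10.

## 1 Introduction

Ekeland's principle [7] replaces an approximate solution by a nearby exact solution of a perturbed problem. Tammer [14] extended it to vector optimization with a fixed ordering. For variable ordering structures, there are principles that assume inclusions between the ordering sets (see [2]) and principles with a scalarized conclusion (see [1, Theorem 4.7] and [6, Theorem 3.1]).

Soleimani and Tammer [13, Theorems 4.11 and 5.6] stated principles for approximate minimizers and approximately nondominated solutions that are free of both restrictions. Their proofs apply the scalar principle once for each ordering set, and then treat the resulting points as a single point. We determine how far these results can be rescued by allowing several points.

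Let $n\ge2$, $m=n-1$, $Y=\mathbb R^m\times\mathbb R$ with the Euclidean norm, $k^0=(0,1)$ and $\varepsilon>0$. The assumptions of [13] are the following.

**(A1)** Each value of $C:Y\rightrightarrows Y$ is proper, closed and solid, with $C(y)\cap-C(y)=\{0\}$ and $C(y)+[0,\infty)k^0\subseteq C(y)$.

**(A2)** $\Omega$ is a closed subset of a complete metric space $(X,d)$, and $f=(u,g):\Omega\to\mathbb R^m\times\mathbb R$.

**(A3)** There are cones $B(y)$ with $k^0\in\operatorname{int}B(y)$ and $C(y)+(B(y)\setminus\{0\})\subseteq\operatorname{int}C(y)$.

**(A4)** $C(y)+C(y)\subseteq C(y)$ for every $y$.

**(A5)** The set $\{x\in\Omega: f(x)\in tk^0-C(\omega)\}$ is closed for all $t\in\mathbb R$ and $\omega\in f(\Omega)$.

**(A6)** For each $\omega\in f(\Omega)$ there is $y^0$ with $f(\Omega)\subseteq y^0+C(\omega)$.

We add one quantitative assumption.

**(L)** For some $L,M>0$, the map $u$ is $L$-Lipschitz and $\{(v,s):s\ge M|v|\}\subseteq C(\omega)$ for all $\omega\in f(\Omega)$.

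We call a set of points near the given approximate solution an *MZ-list* if it contains an Ekeland point for each ordering set. *N-lists* are the analogue for nondominated solutions (Definition 2.2). Under the assumptions above, with $n,L,M$ fixed and $\varepsilon\to0$, we prove the following.

1. Every $\gamma\varepsilon k^0$-minimizer, with $\gamma\in(0,1)$ fixed, has an MZ-list of size $O(\varepsilon^{-(n-1)})$ (Theorem 4.2). The ordering sets need not be convex, and $C$ need not be continuous. For $\gamma=1$ and $n\geq 3$ there is no uniform bound (Example 4.3).
2. For $n\ge4$, $L=1$, a suitable $M=M(n)$ and any fixed $\gamma\in(0,1]$, MZ-lists may need $c\,\varepsilon^{-(n-\sqrt{2n}-3/2)}$ points (Theorem 4.5). This is our main result.
3. For N-lists, and for the necessary condition of [13, Theorem 6.2], the worst-case number of points has the exact order $\varepsilon^{-(n-1)/2}$ (Sections 5 and 6).

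The exponent $(n-1)/2$ comes from discretizing the linear scalarizations. The second result shows that in high dimension minimizers require almost twice this exponent. Discretizing the ordering sets themselves would be far too costly. Even for convex cones and $n\ge3$, it gives only a bound of the form $\exp(c\,\varepsilon^{-(n-2)/4})$, by the entropy estimate in [4].

We know of no earlier bounds on the number of Ekeland points. Small approximate Pareto sets [12], and approximation with families of cones [9], concern a different requirement, namely approximate domination of all feasible values. Our upper bound uses Minty's parametrization of monotone sets [11]. Our lower bound uses digit expansions and strict convexity in the manner of Behrend [3]. The idea of combining tangents to a quadric with offsets whose differences avoid the quadratic error term appears in [10, Proposition 2.3]. Here the flats must avoid the other points by an angle, so we use a separate quadric at each scale.

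Sections 2 and 3 contain definitions and scalarization tools. Section 4 treats minimizers, Section 5 nondominated solutions, and Section 6 necessary conditions.

## 2 Preliminaries

We use the scalarization functional of [5, 8],
$$\xi_\omega(y):=\inf\{t\in\mathbb R: y\in tk^0-C(\omega)\}.$$

**Definition 2.1** ([13]). A point $\bar x\in\Omega$ is an *$\varepsilon k^0$-minimizer* if
$$f(x)\notin f(\bar x)-\varepsilon k^0-(C(\omega)\setminus\{0\})$$
for all $x\in\Omega$ and $\omega\in f(\Omega)$. It is *$\varepsilon k^0$-nondominated* if this holds for all $x\in\Omega$ with $\omega=f(x)$.

**Definition 2.2.** A point $z\in\Omega$ *withstands* the pair $(x,\omega)\in\Omega\times f(\Omega)$ if
$$f(x)+\varepsilon k^0\notin f(z)-\operatorname{int}C(\omega),\tag{1}$$
$$f(x)+\sqrt\varepsilon\,d(x,z)k^0\notin f(z)-\operatorname{int}C(\omega).\tag{2}$$
It is an *Ekeland point for $\omega$* if it withstands $(x,\omega)$ for all $x\in\Omega$. A set $S\subseteq\{z\in\Omega:d(z,\bar x)\le\sqrt\varepsilon\}$ is

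1. an *MZ-list* for $\bar x$ if it contains an Ekeland point for every $\omega\in f(\Omega)$;
2. an *N-list* for $\bar x$ if, for every $x\in\Omega$, some $z\in S$ withstands $(x,f(x))$.

Every MZ-list is an N-list. As in the proofs in [13], ordering sets are evaluated at unperturbed values of $f$. For convex cones and $B(y)=\operatorname{int}C(y)\cup\{0\}$, Theorems 4.11 and 5.6 of [13] assert the existence of an MZ-list and an N-list, respectively, with one element.

**Theorem 2.3** (Ekeland [7]). *Let $\varphi$ be real-valued, lower semicontinuous and bounded from below on a complete metric space. For every point $x^0$ and every $\nu>0$ there is $z$ with $\varphi(z)\le\varphi(x^0)$ and $\varphi(x)\ge\varphi(z)-\nu d(x,z)$ for all $x$.*

We also use two standard volume estimates. A $\delta$-separated subset of a ball of radius $\varrho$ in $\mathbb R^m$ has at most $(1+2\varrho/\delta)^m$ points. Covering this ball requires at least $(\varrho/\delta)^m$ balls of radius $\delta$, so a maximal $\delta$-separated subset has at least that many points.

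## 3 Properties of the Scalarization Functionals

**Lemma 3.1.** *Assume (A1), (A2), (A4) and (L), and let $\omega\in f(\Omega)$. Then $\xi_\omega(v,s)=s+h_\omega(v)$, where $h_\omega$ is subadditive and $M$-Lipschitz and $h_\omega(0)=0$. Moreover,*
$$-C(\omega)=\{\xi_\omega\le0\},\qquad-\operatorname{int}C(\omega)=\{\xi_\omega<0\}.$$
*There is $p_\omega\in\mathbb R^m$ with $|p_\omega|\le M$ such that*
$$\ell_\omega(v,s):=s+\langle p_\omega,v\rangle\le\xi_\omega(v,s)\quad\text{for all }(v,s)\in Y.$$
*If (A5) holds, then $g$ is lower semicontinuous.*

*Proof.* The set $I(v)=\{t:(-v,t)\in C(\omega)\}$ is closed, is stable under increasing $t$, and contains $M|v|$. If $t\in I(v)$, adding $(v,M|v|)$ gives $(0,t+M|v|)\in C(\omega)$. Pointedness then yields $t\ge-M|v|$. Thus $I(v)=[h_\omega(v),\infty)$ with $|h_\omega(v)|\le M|v|$. By (A4), $h_\omega$ is subadditive, and hence $M$-Lipschitz. The formulas for $\xi_\omega$, $C(\omega)$ and its interior follow.

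By Fekete's lemma, $h^\infty(v)=\lim_{N\to\infty}h_\omega(Nv)/N$ exists and is at most $h_\omega(v)$. The function $h^\infty$ is subadditive, $M$-Lipschitz and homogeneous for positive rational factors, so it is sublinear. The Hahn–Banach theorem provides $p_\omega$.

Finally, (A5) says that $g+h_\omega\circ u$ is lower semicontinuous, and $h_\omega\circ u$ is continuous. ∎

Consequently, $z$ withstands $(x,\omega)$ if and only if
$$\xi_\omega(f(x)-f(z))\ge-\min\{\varepsilon,\sqrt\varepsilon\,d(x,z)\}.\tag{3}$$
The condition in Definition 2.1 implies $\xi_\omega(f(x)-f(\bar x))\ge-\varepsilon$, and it is implied by the strict form of this inequality.

All our examples use the following cones.

**Lemma 3.2.** *Let $h=h_0+\tau|\cdot|$, where $h_0:\mathbb R^m\to\mathbb R$ is sublinear and $\tau>0$. Then*
$$C_h:=\{(v,s):s\ge h(-v)\}$$
*is a closed, pointed, convex cone with $k^0\in\operatorname{int}C_h$, and its scalarization functional is $s+h(v)$. A map $C$ with such values satisfies (A1), (A3) and (A4), with $B=\operatorname{int}C\cup\{0\}$. If $\Omega$ is finite, then (A5) and (A6) hold as well. If $h\le M|\cdot|$, then $C_h$ contains the cone in (L).*

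*Proof.* Pointedness follows from $h(v)+h(-v)\ge2\tau|v|$. For (A6), take $y^0=-tk^0$ with $t$ large. The other assertions are immediate from the definition of $C_h$. ∎

**Lemma 3.3.** *Let $h:\mathbb R^m\to\mathbb R$ be subadditive and $1$-Lipschitz, and let $\sigma>0$. There is a smooth function $P$ with $|P-h|\le\sigma\sqrt m$ and $|\nabla P|\le1$ such that, for all $a,v$,*
$$P(a+v)-P(a)\le h(v),\tag{4}$$
$$|P(a+v)-P(a)-\langle\nabla P(a),v\rangle|\le\frac{|v|^2}{2\sigma}.\tag{5}$$

*Proof.* Put $P(a)=\mathbb E\,h(a+\sigma Z)$, where $Z$ is a standard Gaussian vector. The first two bounds follow from the Lipschitz property, and (4) follows from subadditivity. For unit vectors $e,e'$,
$$|\partial_e\partial_{e'}P(a)|=\sigma^{-1}\big|\mathbb E[\partial_eh(a+\sigma Z)\langle Z,e'\rangle]\big|\le\sigma^{-1}.$$
This gives (5). ∎

## 4 Variational Principles and Lower Bounds for $\varepsilon k^0$-Minimizers

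The first lemma shows that a single vector in $\mathbb R^m$ controls whether two scalarized problems can share an approximate minimum point.

**Lemma 4.1.** *Let $G:\Omega\to\mathbb R$ and $u:\Omega\to\mathbb R^m$, let $P,P'$ satisfy (5), and let $\delta>0$. Suppose that $z$ and $z'$ minimize $\Phi=G+P\circ u$ and $\Phi'=G+P'\circ u$, respectively, up to the error $\eta=3\delta^2\sigma/8$. Put $a=u(z)$, $a'=u(z')$, $p=\nabla P(a)$ and $p'=\nabla P'(a')$. If*
$$|(2a'-\sigma p')-(2a-\sigma p)|\le\delta\sigma,$$
*then $|p'-p|\le2\delta$ and $\Phi(z')\le\inf\Phi+\delta^2\sigma$.*

*Proof.* The numbers $E=\Phi(z')-\Phi(z)$ and $E'=\Phi'(z)-\Phi'(z')$ are at least $-\eta$. The function $G$ cancels in their sum, so (5) gives
$$\begin{aligned}E+E'&\le\frac{|a'-a|^2}{\sigma}-\langle p'-p,a'-a\rangle\\&=\frac{|2(a'-a)-\sigma(p'-p)|^2-\sigma^2|p'-p|^2}{4\sigma}\le\frac\sigma4\big(\delta^2-|p'-p|^2\big).\end{aligned}$$
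Since $E+E'\ge-2\eta$, we get $|p'-p|^2\le4\delta^2$. Since $E'\ge-\eta$, we get $E\le\eta+\delta^2\sigma/4$. Therefore $\Phi(z')-\inf\Phi\le E+\eta\le\delta^2\sigma$. ∎

**Theorem 4.2.** *Assume (A1), (A2), (A4), (A5) and (L). Let $0<\gamma<1$, and let $\bar x$ be a $\gamma\varepsilon k^0$-minimizer. Then $\bar x$ has an MZ-list $S$ with*
$$|S|\le c_n\left(\frac{1+M^2L^2/\varepsilon}{(1-\gamma)^2}\right)^{n-1},$$
*where $c_n$ depends only on $n$.*

*Proof.* Put $\lambda=\sqrt\varepsilon$, $\theta=1-\gamma$, $\Lambda=\max\{ML,\lambda\}$, and
$$\nu=(1-\theta/2)\lambda,\qquad\sigma=\frac{\theta\varepsilon}{4\sqrt m},\qquad\delta=\frac{\theta\lambda}{12\Lambda},\qquad\eta=\frac{3\delta^2\sigma}8.$$
Keeping the index set of the $\omega$'s, replace $u$ by $M(u-u(\bar x))$, $g$ by $g-g(\bar x)$, and $h_\omega$ by $h_\omega(\cdot/M)$. Now $u$ is $\Lambda$-Lipschitz, $h_\omega$ is $1$-Lipschitz, and
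$$g(x)+h_\omega(u(x))\ge-\gamma\varepsilon\quad\text{for all }x,\omega.\tag{6}$$
The left side of (3) is still $g(x)-g(z)+h_\omega(u(x)-u(z))$.

*Step 1: one point for each $\omega$.* Let $P_\omega$ be obtained from $h_\omega$ by Lemma 3.3, and put
$$\Phi_\omega(x)=g(x)+\nu d(x,\bar x)+P_\omega(u(x)).$$
This function is lower semicontinuous, and
$$\Phi_\omega(\bar x)\le\theta\varepsilon/4,\qquad\Phi_\omega(x)\ge\nu d(x,\bar x)-\gamma\varepsilon-\theta\varepsilon/4.\tag{7}$$
Theorem 2.3 gives $z_\omega$ with $\Phi_\omega(z_\omega)\le\min\{\Phi_\omega(\bar x),\inf\Phi_\omega+\eta\}$ and
$$\Phi_\omega(x)\ge\Phi_\omega(z_\omega)-\tfrac14\theta\lambda\,d(x,z_\omega)\quad\text{for all }x\in\Omega.\tag{8}$$
By (7), $\nu d(z_\omega,\bar x)\le(1-\theta/2)\varepsilon$, that is, $d(z_\omega,\bar x)\le\lambda$.

*Step 2: selection of the list.* The vectors
$$b_\omega=2u(z_\omega)-\sigma\nabla P_\omega(u(z_\omega))$$
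have norm at most $2\Lambda\lambda+\sigma$. Choose a maximal $\delta\sigma$-separated family among them, and let $S$ consist of the corresponding points $z_\omega$. Then
$$|S|\le\left(1+\frac{4\Lambda\lambda+2\sigma}{\delta\sigma}\right)^m\le c_n\left(\frac{\Lambda^2}{\theta^2\varepsilon}\right)^m.$$

*Step 3: verification.* Fix $\omega$, and take a selected $\omega'$ with $|b_{\omega'}-b_\omega|\le\delta\sigma$. Write $z'=z_{\omega'}$, $a=u(z_\omega)$ and $a'=u(z')$. Lemma 4.1 gives
$$|\nabla P_\omega(a)-\nabla P_{\omega'}(a')|\le2\delta,\qquad\Phi_\omega(z')\le\inf\Phi_\omega+\delta^2\sigma.\tag{9}$$
Let $x\in\Omega$, $D=d(x,z')$ and $v=u(x)-a'$, so that $|v|\le\Lambda D$. We must show that $\Xi:=g(x)-g(z')+h_\omega(v)$ is at least $-\min\{\varepsilon,\lambda D\}$.

By (7) and (9),
$$g(z')+h_\omega(a')\le\Phi_\omega(z')+\theta\varepsilon/4\le\theta\varepsilon/2+\delta^2\sigma\le\theta\varepsilon.$$
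Since $h_\omega(v)\ge h_\omega(u(x))-h_\omega(a')$, inequality (6) yields $\Xi\ge-\gamma\varepsilon-\theta\varepsilon=-\varepsilon$.

If $|v|\ge\delta\sigma$, then (4) and (9) give
$$\Xi\ge\Phi_\omega(x)-\Phi_\omega(z')-\nu D\ge-\delta^2\sigma-\nu D\ge-(\delta\Lambda+\nu)D\ge-\lambda D.$$
If $|v|<\delta\sigma$, then (4), (5) and (9) give
$$h_\omega(v)\ge P_\omega(a+v)-P_\omega(a)\ge P_{\omega'}(a'+v)-P_{\omega'}(a')-3\delta|v|.$$
Using (8) for $\omega'$, we obtain
$$\Xi\ge\Phi_{\omega'}(x)-\Phi_{\omega'}(z')-(\nu+3\delta\Lambda)D\ge-(\theta\lambda/4+\nu+3\delta\Lambda)D=-\lambda D.$$
Thus $z'$ is an Ekeland point for $\omega$. ∎

The restriction $\gamma<1$ cannot be removed when $n\ge3$.

**Example 4.3.** Let $n\ge3$, $N\ge2$ and $\lambda=\sqrt\varepsilon$. Choose unit vectors $e_1,\dots,e_N\in\mathbb R^m$ and $c\in(0,1)$ with $\langle e_i,e_j\rangle\le c$ for $i\ne j$. Put $\delta=(1-c)/2$ and fix $t\in(c\delta,\delta)$.

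Let $\Omega$ be the vertex set of a tree with its path metric. The root $\bar x$ has children $x_1,\dots,x_N$ at distance $(1-t)\lambda$. Each $x_i$ has children $x_{ij}$, $j\ne i$, at distance $\delta\lambda$. Put $g=0$ and
$$u(\bar x)=0,\qquad u(x_i)=(1-t)\lambda e_i,\qquad u(x_{ij})=u(x_i)+\delta\lambda e_j.$$
Then $\langle e_l,u(x)\rangle\le\beta\lambda$ for all $l$ and $x$, where $\beta=\max\{1-t+c\delta,\ c+\delta\}<1$.

Choose $\mu$ with $\lambda<\mu<\min\{\lambda/\beta,3\lambda/2\}$, and $\tau\in(0,\mu-\lambda)$. Let $h_i=-\mu\langle e_i,\cdot\rangle+\tau|\cdot|$. Put $C(f(x_i))=C_{h_i}$, and $C(y)=C_{h_1}$ for all other $y$. All assumptions hold with $L=1$ and $M=2\lambda$. Since $\mu\beta\lambda<\varepsilon$, the root is an $\varepsilon k^0$-minimizer.

Only $\bar x$ and the $x_i$ lie within distance $\lambda$ of $\bar x$. For $\omega=f(x_j)$, condition (2) fails for $(z,x)=(\bar x,x_j)$ and for $(z,x)=(x_i,x_{ij})$, $i\ne j$. Hence every MZ-list contains all of $x_1,\dots,x_N$, and $N$ is arbitrary.

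We turn to the lower bound. It rests on a large set in which each point lies on a flat that stays away from all other points, both in distance and in angle.

**Lemma 4.4.** *Let $j,r\ge1$ be integers and let $R\ge2$ be even. There are a set $U\subseteq\mathbb R^j\times\mathbb R^r$ with $|U|=2^{-jr}R^{r(j+r-1)}$ and linear maps $T_w:\mathbb R^j\to\mathbb R^r$, $w\in U$, with the following properties. The norms $|w|$ and $\|T_w\|$ are bounded in terms of $j$ and $r$ alone. For distinct $w=(\alpha,\beta)$ and $w'=(\alpha',\beta')$ in $U$,*
$$\Gamma(w,w'):=|\beta'-\beta-T_w(\alpha'-\alpha)|\ge\max\left\{\frac{|\alpha'-\alpha|}{4R},\ \frac1{8R^{r+1}}\right\}.\tag{10}$$

*Proof.* Consider the vectors $\alpha=\sum_{l=1}^ra_lR^{-l}$ with digits $a_l\in\{0,\dots,R/2-1\}^j$. The coordinates of the tail $\alpha_{[i]}=\sum_{l\ge i}a_lR^{-l}$ lie in $[0,R^{1-i}/2)$. For $1\le i\le r$, put
$$H_i=\left\{sjR^{1-i}+\tfrac18tR^{-r-1}:\ s,t\in\mathbb Z,\ 0\le s<R^{i-1},\ 0\le t<R^{r-i}\right\}.$$
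This subset of $[0,j+1]$ has $R^{r-1}$ elements, at mutual distances at least $R^{-r-1}/8$. Each such distance is either at most $R^{-i-1}/8$ or at least $jR^{1-i}/2$.

Let $U$ consist of all $w=(\alpha,\beta)$ with
$$\beta_i=R^{i-1}|\alpha_{[i]}|^2+\zeta_i,\qquad\zeta_i\in H_i\quad(1\le i\le r),$$
and put $(T_wv)_i=2R^{i-1}\langle\alpha_{[i]},v\rangle$. The cardinality and the norm bounds follow directly.

If $\alpha=\alpha'$, then $\Gamma=|\zeta'-\zeta|\ge R^{-r-1}/8$. Otherwise, let $i$ be the first index at which the digits differ. Then $v:=\alpha'-\alpha=\alpha'_{[i]}-\alpha_{[i]}$, and
$$R^{-i}/2\le|v|\le\sqrt j\,R^{1-i}/2.$$
The $i$-th coordinate of $\beta'-\beta-T_wv$ equals $E+\zeta_i'-\zeta_i$, where
$$E=R^{i-1}|v|^2\in[R^{-i-1}/4,\ jR^{1-i}/4].$$
So $|\zeta_i'-\zeta_i|$ is either at most $E/2$ or at least $2E$. In both cases $\Gamma\ge E/2$. Finally, $E/2\ge|v|/(4R)\ge R^{-r-1}/8$. ∎

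**Theorem 4.5.** *Let $n\ge4$, let $r\in\{1,\dots,n-3\}$ and $0<\gamma\le1$, and put*
$$\kappa(n,r)=\frac{r(2n-5-r)}{2(r+1)}.$$
*There are $M=M(n)$ and $c=c(n,\gamma)>0$ such that, for all sufficiently small $\varepsilon$, there is a problem with the following properties.*

1. *$\Omega\subseteq\mathbb R^n$ is finite with the Euclidean metric, $f(x)=x$, and all $C(y)$ are convex cones. Assumptions (A1)–(A6) and (L) hold, with $L=1$.*
2. *The point $\bar x=0$ is a $\gamma\varepsilon k^0$-minimizer.*
3. *Every MZ-list for $\bar x$ has at least $c\,\varepsilon^{-\kappa(n,r)}$ elements, even if requirement (1) is dropped.*

*For a suitable $r$ we have $\kappa(n,r)\ge n-\sqrt{2n}-3/2$.*

*Proof.* We place a tiny paraboloid above each point of $U$ and assign one cone to each point of each paraboloid. Additional distant points then prevent a cone from using the other paraboloids.

*Step 1: parameters.* Put $j=n-2-r$, so that $\mathbb R^m=\mathbb R\times\mathbb R^j\times\mathbb R^r$. Let $U$ be as in Lemma 4.4, with $R$ chosen below. For $w\in U$, each $v\in\mathbb R^m$ has a unique representation
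$$v=[t,\pi,\rho]_w:=t(1,w)+(0,\pi,T_w\pi)+(0,0,\rho).$$
There is $A=A(n)\ge1$, independent of $R$ and $w$, with
$$A^{-1}|v|\le|t|+|\pi|+|\rho|\le A|v|.$$
Put
$$\lambda=\sqrt\varepsilon,\qquad\mu=2A\lambda,\qquad t_0=\frac\gamma{4A}.$$
Let $R$ be the largest positive even integer with $R^{-r-1}/8\ge8\mu/t_0$. Then $R\asymp\lambda^{-1/(r+1)}$, with constants depending on $n$ and $\gamma$. We take $\varepsilon$ so small that $R$ exists, $\mu\le1$, and
$$\lambda(4AR+1)<1/4.\tag{11}$$

Let $Q$ be a maximal $5A\lambda$-separated subset of $\{q\in\mathbb R^j:|q|\le1/(16R)\}$. Then $|Q|\ge(80AR\lambda)^{-j}$, and therefore
$$|U||Q|\ge c'R^{r(j+r-1)+rj}\ge c\,\varepsilon^{-\kappa(n,r)}.\tag{12}$$

For $(w,q)\in U\times Q$, define the sublinear functions
$$h_{w,q}([t,\pi,\rho]_w)=-\mu t+\langle q,\pi\rangle+|\rho|,\qquad\xi_{w,q}(v,s)=s+h_{w,q}(v).$$
For $w'\ne w$, write $(1,w')=[1,\pi,\rho]_w$. By (10),
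$$|\rho|=\Gamma:=\Gamma(w,w')\ge8\mu/t_0,\qquad|\pi|\le4R\Gamma,\qquad|\langle q,\pi\rangle|\le\Gamma/4.\tag{13}$$
In particular,
$$h_{w,q}(1,w)=-\mu,\qquad h_{w,q}(1,w')\ge-\mu+\tfrac34\Gamma\ge5\mu.\tag{14}$$

*Step 2: the points.* For a small $\iota>0$, put
$$y_w=(t_0(1,w),0),\qquad z_{w,q}=y_w+\iota\big([0,-q,0]_w,\ |q|^2/2\big).$$
For each ordered pair $w\ne w'$, with $\pi,\rho,\Gamma$ as in (13), put
$$e_{w,w'}=\big([t_1,0,t_0\rho]_w,\ -t_0\Gamma/2\big),\qquad t_1=\frac{t_0\Gamma}{2\mu}\ge4.$$
Let $\Omega_1$ consist of $0$, all $z_{w,q}$ and all $e_{w,w'}$. The points $z_{w,q}$ are distinct for small $\iota$. The points $e_{w,w'}$ lie outside the closed unit ball, since their first coordinate is $t_1$.

*Step 3: for small $\iota$,*
$$\xi_{w,q}(y)>-\gamma\lambda\quad\text{for all }y\in\Omega_1\text{ and }(w,q)\in U\times Q.\tag{15}$$
This is clear for $y=0$. By (14), every functional is at least $-\mu t_0=-\gamma\lambda/2$ at every $y_{w'}$. By continuity, (15) holds at the points $z_{w',q'}$.

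Now consider $e_{w,w'}$. For the functionals belonging to $w$,
$$\xi_{w,q}(e_{w,w'})=-t_0\Gamma/2-\mu t_1+t_0\Gamma=0.$$
Let $w''\ne w$. Adding $(0,0,t_0\rho)$ to $t_1(1,w)$ changes only the last component of its representation with respect to $w''$. Hence (14) gives
$$\xi_{w'',q}(e_{w,w'})\ge5\mu t_1-t_0\Gamma-t_0\Gamma/2=2\mu t_1>0.$$

*Step 4: each functional leaves only one candidate.* Fix $(w,q)$. Say that $y$ *beats* $y'$ if
$$\xi_{w,q}(y-y')<-\lambda|y-y'|.$$
We claim that, for small $\iota$, every point of $\Omega_1\setminus\{z_{w,q}\}$ in the closed unit ball is beaten by a point of $\Omega_1$. There are three cases.

(a) We have $\xi_{w,q}(y_w)=-2A\lambda t_0$ and $|y_w|\le At_0$. So $y_w$ beats $0$, and by continuity $z_{w,q}$ beats $0$.

(b) Let $w'\ne w$. Then
$$e_{w,w'}-y_{w'}=\big([t_1-t_0,-t_0\pi,0]_w,\ -t_0\Gamma/2\big).$$
By (13), the value of $\xi_{w,q}$ at this vector is at most $-2A\lambda(t_1-t_0)-t_0\Gamma/4$. Its norm is at most $A(t_1-t_0)+(4AR+1)t_0\Gamma$. By (11), $e_{w,w'}$ beats $y_{w'}$. By continuity it beats every $z_{w',q'}$.

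(c) Let $q'\ne q$. Then
$$\xi_{w,q}(z_{w,q}-z_{w,q'})=-\tfrac\iota2|q-q'|^2,\qquad|z_{w,q}-z_{w,q'}|\le2A\iota|q-q'|.$$
Since $|q-q'|\ge5A\lambda$, the point $z_{w,q}$ beats $z_{w,q'}$.

*Step 5: the problem.* Fix $\iota$ such that Steps 3 and 4 hold for all $(w,q)$. Their conclusions are finitely many strict inequalities. They persist when each $h_{w,q}$ is replaced by $\tilde h_{w,q}=h_{w,q}+\tau|\cdot|$ with a small $\tau\in(0,1)$.

Put $\Omega=\lambda\Omega_1$ and $C(\lambda z_{w,q})=C_{\tilde h_{w,q}}$. At all other points, let $C$ equal a fixed one of these cones. Lemma 3.2 gives assertion 1 with $M=A+1$. Homogeneity and (15) give assertion 2.

For $\omega=\lambda z_{w,q}$, Step 4 shows that every $z\in\Omega$ with $|z|\le\sqrt\varepsilon$ and $z\ne\lambda z_{w,q}$ violates (2) for some $x$. Thus every MZ-list contains all the points $\lambda z_{w,q}$, and (12) gives assertion 3.

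*Step 6: choice of $r$.* Let $a=\sqrt{2n-4}$, let $l$ be an integer nearest to $a$, and put $r=l-1$. Since $2\le a\le n-2$, this $r$ is admissible, and
$$\kappa(n,r)=n-\frac32-a-\frac{(l-a)^2}{2l}\ge n-\frac32-a-\frac1{8l}.$$
It remains to note that $\sqrt{2n}-a=4/(\sqrt{2n}+a)\ge1/(8l)$. ∎

**Corollary 4.6.** *Let $\varrho_n$ be the infimum of all $\varrho$ such that, for each fixed $L$, $M$ and $\gamma\in(0,1)$, the problems in Theorem 4.2 admit MZ-lists of size $O(\varepsilon^{-\varrho})$, uniformly as $\varepsilon\to0$. For $n\ge4$,*
$$n-\sqrt{2n}-\tfrac32\le\varrho_n\le n-1.$$
*In particular, $\varrho_n/n\to1$. Moreover, $\varrho_n>(n-1)/2$ for all $n\ge11$.*

*Proof.* Combine Theorems 4.2 and 4.5. For the last assertion, use $\kappa(n,3)=3n/4-3$. ∎

The lower bound survives if the radius and the perturbation coefficient are both multiplied by a fixed factor $F\ge1$: apply Theorem 4.5 with $F^2\varepsilon$ and $\gamma/F^2$. We have not determined $\varrho_n$ exactly, and we do not know whether the term of order $\sqrt n$ is necessary.

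## 5 Variational Principles and Lower Bounds for $\varepsilon k^0$-Nondominated Solutions

For nondominated solutions, the linear minorants $\ell_\omega$ of Lemma 3.1 suffice, and the bounds match.

**Lemma 5.1.** *Assume (A1), (A2), (A4), (A5) and (L). Let $D\subseteq\Omega$ be nonempty and closed, and let each $\ell_\omega\circ f$ be bounded from below on $D$. There is $S\subseteq D$ with $|S|\le(1+8ML/\sqrt\varepsilon)^{n-1}$ such that, for each $\omega\in f(\Omega)$, some $z\in S$ satisfies*
$$\ell_\omega(f(x)-f(z))\ge-\tfrac12\min\{\varepsilon,\sqrt\varepsilon\,d(x,z)\}-\tfrac14\sqrt\varepsilon\,d(x,z)\quad\text{for all }x\in D.\tag{16}$$

*Proof.* Choose a maximal $\sqrt\varepsilon/(4L)$-separated subset of $\{p_\omega:\omega\in f(\Omega)\}$. Its size obeys the stated bound. For each of its elements $p$, apply Theorem 2.3 to $\varphi_p=g+\langle p,u\rangle$ on $D$, with $\nu=\sqrt\varepsilon/2$, starting within $\varepsilon/2$ of the infimum. This gives $z_p$ with
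$$\varphi_p(x)-\varphi_p(z_p)\ge-\tfrac12\min\{\varepsilon,\sqrt\varepsilon\,d(x,z_p)\}\quad\text{for all }x\in D.$$
Let $S$ consist of these points. If $|p-p_\omega|\le\sqrt\varepsilon/(4L)$, replacing $p$ by $p_\omega$ in $\varphi_p$ changes the left side by at most $\sqrt\varepsilon\,d(x,z_p)/4$. ∎

**Theorem 5.2.**

1. *Assume (A1), (A2), (A4), (A5) and (L). Every $\varepsilon k^0$-nondominated point $\bar x$ has an N-list with at most $1+(1+8ML/\sqrt\varepsilon)^{n-1}$ elements.*
2. *Let $\varepsilon,\gamma\in(0,1]$. There is a problem with finite $\Omega$ and convex cones, satisfying (A1)–(A6) and (L) with $L=1$ and $M=2$, in which every point is a $\gamma\varepsilon k^0$-minimizer and every N-list has at least $(5\sqrt\varepsilon)^{-(n-1)}$ elements.*

*Proof.* 1. Let $D=\{x\in\Omega:d(x,\bar x)\le\sqrt\varepsilon\}$. On $D$ the map $u$ is bounded. The inequality $\xi_{f(x)}(f(x)-f(\bar x))\ge-\varepsilon$ gives $g\ge g(\bar x)-\varepsilon-ML\sqrt\varepsilon$ there. So Lemma 5.1 provides a set $S$.

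For $x,z\in D$ we have $d(x,z)\le2\sqrt\varepsilon$, so (16) and $\xi_\omega\ge\ell_\omega$ imply (3). For $x\notin D$, the minimum in (3) with $z=\bar x$ equals $\varepsilon$, so $\bar x$ withstands $(x,f(x))$. Hence $S\cup\{\bar x\}$ is an N-list.

2. Let $Q$ be a maximal $5\sqrt\varepsilon$-separated subset of the unit ball of $\mathbb R^m$. Let $\Omega$ consist of the points $y_q=\iota(-q,|q|^2/2)$, $q\in Q$, with the Euclidean metric, and let $f(x)=x$. Put
$$h_q=\langle q,\cdot\rangle+\tfrac14\sqrt\varepsilon\,|\cdot|.$$
Let $C(v,s)=C_{h_q}$ if $v=-\iota q$, and let $C$ be a fixed one of these cones elsewhere. The assumptions hold by Lemma 3.2. For small $\iota>0$, every point is a $\gamma\varepsilon k^0$-minimizer. For $q'\ne q$,
$$\xi_{y_q}(y_q-y_{q'})=\iota|q-q'|\left(\frac{\sqrt\varepsilon}4-\frac{|q-q'|}2\right)<-2\iota\sqrt\varepsilon\,|q-q'|\le-\sqrt\varepsilon\,|y_q-y_{q'}|.$$
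So only $y_q$ withstands $(y_q,f(y_q))$, and every N-list equals $\Omega$. ∎

**Remark 5.3.** For $\varepsilon<1/25$, this example has at least two points. It contradicts Theorems 4.11 and 5.6 and Corollaries 4.12 and 5.7 of [13], already for $n=2$. Its ordering map is invariant under translation by $k^0$, so it does not matter whether the cones are evaluated at perturbed or unperturbed values.

## 6 Applications to Necessary Conditions

Theorem 6.2 of [13] asserts that one point satisfies an approximate Fermat condition for all ordering cones at once. We determine the correct order for the number of points. Write $df(z,e)$ for the Gâteaux derivative of $f$ at $z$ in the direction $e$.

**Theorem 6.1.** *Let $\Omega=X$ be a Banach space, let $f$ be Gâteaux differentiable, and assume (A1), (A2), (A4)–(A6) and (L). There is $S\subseteq X$ with $|S|\le(1+8ML/\sqrt\varepsilon)^{n-1}$ such that, for each $\omega\in f(X)$, some $z\in S$ satisfies*
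$$df(z,e)\notin-\sqrt\varepsilon\,k^0-\operatorname{int}C(\omega)\quad\text{whenever }\|e\|=1.\tag{17}$$
*Conversely, let $\varepsilon\le1/4$. There is a problem on $X=\mathbb R^{n-1}$ with smooth $f$ and convex cones that satisfies (A1)–(A6) and (L) with $L=M=1$, has an $\varepsilon k^0$-minimizer, and requires $|S|\ge(4\sqrt\varepsilon)^{-(n-1)}$.*

*Proof.* By (A6), $\ell_\omega(y^0-f(x))\le\xi_\omega(y^0-f(x))\le0$. So Lemma 5.1 applies with $D=X$. In (16), put $x=z+te$, divide by $t$, and let $t\downarrow0$. This gives
$$\xi_\omega(df(z,e))\ge\ell_\omega(df(z,e))\ge-\sqrt\varepsilon,$$
which is (17).

For the converse, let $f(x)=(x,g(x))$ with $g(x)=\sqrt{\varepsilon^2/4+|x|^2}$. Let $C(v,s)=C_h$, where
$$h=\langle q(v),\cdot\rangle+\sqrt\varepsilon\,|\cdot|,\qquad q(v)=\frac{v}{2\sqrt{1+|v|^2}}.$$
Each such $h$ satisfies $|h(x)|\le|x|\le g(x)$. Hence (L) holds with $L=M=1$, (A6) holds with $y^0=0$, and $\xi_\omega(f(x)-f(0))\ge-\varepsilon/2$. In particular, $0$ is an $\varepsilon k^0$-minimizer. The other assumptions follow from continuity and Lemma 3.2.

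For $\omega=f(v)$, condition (17) is equivalent to $|\nabla g(z)+q(v)|\le2\sqrt\varepsilon$. The range of $q$ is the open ball of radius $1/2$. This ball must therefore be covered by $|S|$ balls of radius $2\sqrt\varepsilon$, which gives the lower bound. ∎

For $\varepsilon<1/16$, this example also refutes [13, Theorem 6.2].
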